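\documentclass{elsart}

\usepackage{amsfonts,amssymb,amsmath}

\def\CC{\mathbf{C}}
\def\DD{\mathbf{D}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\I{\mathbf{I}}
\def\PP{\mathbf{P}}
\def\QQ{\mathbf{Q}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\eps{\varepsilon}
\def\Ex{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Vol{{\mathtt{Vol}}}

\begin{document}

\begin{frontmatter}
\title{SVD and the worst-case multiway discrepancy of contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how regular a contingency table can always be made with at most $k$ row and $k$ column clusters, if every row--column cluster pair has to be volume regular in the sense of~\cite{Bolla14}. We prove that the constant of volume-regularity can be brought down to ${\cal O}(s_2(\ln k/k)^{1/4})$, where $s_2$ is the second largest singular value of the normalized table. This is optimal in both parameters, the logarithm included. Nothing is assumed about the size or the margins of the table, and the clusters can be chosen from the margins alone. For large tables without dominant rows and columns, the optimal order is $\min\{s_2/\sqrt{k},1/k\}$. These results are sharp multiway versions of the Expander Mixing Lemma of~\cite{Butler}, and they also strengthen the estimate of~\cite{Bolla14} for spectral clusters.
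\end{abstract}

\begin{keyword}
Normalized contingency table
\sep Volume-regularity
\sep Multiway discrepancy
\sep Expander Mixing Lemma
\sep Biclustering
\end{keyword}

\end{frontmatter}

\section{Introduction}

Biclustering groups the rows and the columns of a nonnegative array so that each row group meets each column group in a homogeneous block. The rows and columns may be genes and conditions, documents and words, or stores and products. Bolla~\cite{Bolla14} measures homogeneity by volume-regularity, and calls the regularity constant of the worst block the $k$-way discrepancy.

With one cluster, the discrepancy is at most the second singular value $s_2$ of the normalized table. This is the Expander Mixing Lemma in the form given by Butler~\cite{Butler}. With $k$ clusters, the main theorem of~\cite{Bolla14} shows that the discrepancy is small if the $(k+1)$th singular value is small and the spectral representatives of the rows and columns form $k$ tight groups. It therefore applies to tables that have a $k$-cluster structure.

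We ask what $k$ clusters achieve when no structure is assumed: \textit{how large can the $k$-way discrepancy be, given only $k$ and $s_2$?} The answer is a regularity lemma without exceptional pairs. It is also the level against which the discrepancy of a proposed biclustering should be judged.

We will show that the worst case has order
$$
 s_2\left(\frac{\ln k}{k}\right)^{1/4}.
$$
Thus, for small $\gamma/s_2$, a number of clusters of order $(s_2/\gamma)^4\ln(s_2/\gamma)$ is always sufficient, and sometimes necessary, to make all pairs $\gamma$-volume regular. The upper bound comes from a random clustering that sees only the row- and column-sums. The lower bound shows that, in the worst case, knowing the whole table gains only a constant factor. Both the exponent $1/4$ and the logarithm are caused by margins of many different magnitudes. As far as we know, the question has not been considered before.

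In Section~\ref{defs} we fix the notions and review the known estimates. The upper bound is proved in Section~\ref{upper} and the lower bound in Section~\ref{lower}. In Section~\ref{diffuse} we solve the same problem for tables without dominant rows and columns. Section~\ref{discussion} contains the consequences for spectral clusters and directed graphs.

\section{Volume-regularity and multiway discrepancy}\label{defs}

Let $\CC=(c_{ij})$ be an $n\times m$ contingency table, that is, a matrix of nonnegative entries with positive row-sums $p_i$ and column-sums $q_j$. For a set $X$ of rows and a set $Y$ of columns, put
$$
 \Vol(X)=\sum_{i\in X}p_i,\qquad \Vol(Y)=\sum_{j\in Y}q_j,\qquad
 c(X,Y)=\sum_{i\in X}\sum_{j\in Y}c_{ij},
$$
and write $c(X,j)$ for $c(X,\{j\})$. The normalized table $\CC_{corr}$ has entries $c_{ij}/\sqrt{p_iq_j}$ and SVD $\sum_i s_i\vv_i\uu_i^T$, where $1=s_1\ge s_2\ge\dots\ge0$. Singular values beyond the rank are taken to be zero. If the total volume is 1, we can take $\vv_1=(\sqrt{p_i})$ and $\uu_1=(\sqrt{q_j})$, and then $\CC_{corr}-\vv_1\uu_1^T$ has spectral norm $s_2$.

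\begin{defn}
A pair of a row cluster $R$ and a column cluster $C$ is $\gamma$-volume regular (see~\cite{Bolla14}) if
\begin{equation}\label{volreg}
 |c(X,Y)-\rho(R,C)\Vol(X)\Vol(Y)|\le\gamma\sqrt{\Vol(R)\Vol(C)}
\end{equation}
whenever $X\subset R$ and $Y\subset C$, where $\rho(R,C)=\frac{c(R,C)}{\Vol(R)\Vol(C)}$. The least such $\gamma$ is denoted by $\gamma(R,C)$. The $k$-way discrepancy $\gamma_k(\CC)$ is the minimum of $\max_{R,C}\gamma(R,C)$ over all partitions of the rows and of the columns into at most $k$ clusters each.
\end{defn}

Neither $\gamma(R,C)$ nor $\CC_{corr}$ changes when $\CC$ is multiplied by a positive constant. We take the total volume to be 1, except during the construction of Section~\ref{lower}. The letter $K$ stands for positive absolute constants, not always the same.

\begin{lem}\label{basic}
Let $R,C$ be a cluster pair and $\Delta=\gamma(R,C)\sqrt{\Vol(R)\Vol(C)}$.
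\begin{itemize}
\item[(a)] We have $\Delta\le c(R,C)$, and for every real $\theta$,
$$
 \Delta\le2\max_{X\subset R,\,Y\subset C}|c(X,Y)-\theta\,\Vol(X)\Vol(Y)|.
$$
\item[(b)] Let $j\in C$, let $X,X'\subset R$ be disjoint with $X\ne\emptyset$, and put $\beta=\Vol(X)/\Vol(X\cup X')$. Then
$$
 (1-\beta)\,c(X,j)-\beta\,c(X',j)\le\Delta .
$$
\item[(c)] For $0\le\lambda\le1$, the table $\CC_\lambda$ with entries $\lambda c_{ij}+(1-\lambda)p_iq_j$ has the same margins as $\CC$, its second singular value is $\lambda s_2$, and $\gamma_k(\CC_\lambda)=\lambda\gamma_k(\CC)$.
\end{itemize}
\end{lem}

\begin{pf}
Both terms on the left of~(\ref{volreg}) lie in $[0,c(R,C)]$. With $e(X,Y)=c(X,Y)-\theta\,\Vol(X)\Vol(Y)$, their difference equals
$e(X,Y)-\frac{\Vol(X)\Vol(Y)}{\Vol(R)\Vol(C)}e(R,C)$. This proves~(a).

For~(b), apply~(\ref{volreg}) to $X,\{j\}$ and to $X',\{j\}$, and combine the two with weights $1-\beta$ and $\beta$. The terms containing $\rho(R,C)$ cancel, since $(1-\beta)\Vol(X)=\beta\,\Vol(X')$.

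In~(c), both $\CC_{corr}-\vv_1\uu_1^T$ and the left side of~(\ref{volreg}) are multiplied by $\lambda$.
\end{pf}

The Expander Mixing Lemma gives $\gamma_k(\CC)\le\gamma_1(\CC)\le s_2$. The proof of the main theorem of~\cite{Bolla14} gives
\begin{equation}\label{old}
 \gamma_k(\CC)={\cal O}\big(\sqrt{2k}\,(S_{k,row}+S_{k,col})+s_{k+1}\big),
\end{equation}
where $S_{k,row}^2$ and $S_{k,col}^2$ are the weighted $k$-variances of the optimal row and column representatives. There the margins have to be of order $1/n$ and $1/m$, and the spectral clusters of comparable sizes. The regularity lemmas of Alon et al.~\cite{Alon} for general degree distributions and of Scott~\cite{Scott} for matrices ask more of a regular pair than~(\ref{volreg}) does, but they allow exceptional pairs and use a tower-type number of clusters. For regularity in Szemer\'edi's sense both features are unavoidable, see~\cite{ConlonFox,Gowers}.

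We remark that a bound tending to zero for all tables is only possible if fewer than $k$ clusters are allowed. Indeed, a partition of the rows of the $(k+1)\times(k+1)$ identity table into exactly $k$ clusters contains a cluster $\{i,i'\}$. If the columns also form $k$ clusters, Lemma~\ref{basic}(b) with $X=\{i\}$, $X'=\{i'\}$, $j=i$ gives a pair with $\gamma(R,C)\ge1/4$.

We also remark that~\cite{Bolla16,BKK,Carpet} study a different quantity under the name of multiway discrepancy, with $\sqrt{\Vol(X)\Vol(Y)}$ on the right of~(\ref{volreg}). Its worst case does not decay with $k$ at all. In the $n\times n$ identity table some pair has $|R\cap C|\ge n/k^2$, and $X=Y=\{i\}$ with $i\in R\cap C$ gives the value at least $1-k^2/n$. Our results concern the original notion of~\cite{Bolla14}.

\section{Regular cluster pairs obtained from the margins}\label{upper}

Nonnegativity plays no role in the upper bound. Let $\A=(a_{ij})$ be any real matrix with $\|\A\|\le1$, and let $p_i,q_j$ be any positive weights on its rows and columns. Volumes are taken with respect to these weights. Put
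$a(X,Y)=\sum_{i\in X}\sum_{j\in Y}\sqrt{p_i}\,a_{ij}\sqrt{q_j}$, so that
\begin{equation}\label{mixing}
 |a(X,Y)|\le\sqrt{\Vol(X)\Vol(Y)} .
\end{equation}
Throughout this section $t\ge t_0$ is an integer, where $t_0$ is a sufficiently large absolute constant. A \textit{$t$-sample} of a set is a random subset that contains each element independently with probability $1/t$.

We use the following concentration inequality. Let the $\xi_j$ be independent 0--1 random variables, and let $Z=\max_{f}\sum_jf_j\xi_j$, where $f$ runs over finitely many vectors with coordinates in $[0,\tau]$. Then $Z/\tau$ is a self-bounding function, and \cite[Theorem 6.12]{BLM} yields, for every $\mu\ge\Ex Z$,
\begin{equation}\label{conc}
 \Prob(Z\ge2\mu)\le e^{-\mu/(3\tau)},\qquad
 \Prob(Z\le\Ex Z/2)\le e^{-\Ex Z/(8\tau)} .
\end{equation}
For a single vector $f$, these are the Chernoff bounds.

\begin{lem}\label{line}
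Suppose that $\sum_ip_i=1$, that $p_i\le t^{-2}$ for all $i$, and that $\sum_ix_i^2\le1$. Then a $t$-sample $R$ satisfies $\sum_{i\in R}|x_i|\sqrt{p_i}\le31/t$ with probability at least $1-2t^{-15}$.
\end{lem}

\begin{pf}
At most $\sqrt t$ indices have $|x_i|>t^{-1/4}$, and each of them contributes at most $1/t$. The probability that $R$ contains 30 or more of them is at most $(\sqrt t/t)^{30}=t^{-15}$. Every other term is at most $t^{-5/4}$, and the expected sum of these terms is at most $1/t$ by the Cauchy--Schwarz inequality. By~(\ref{conc}), their sum reaches $2/t$ with probability at most $\exp(-t^{1/4}/3)\le t^{-15}$.
\end{pf}

The next lemma bounds the cut-norm of a random block. Such estimates go back to~\cite{AFKK}, and our treatment of the expectation follows the symmetrization method of Rudelson and Vershynin~\cite{RV}. Here we need arbitrary small weights, and a failure probability low enough to cover all blocks at once without a logarithmic loss.

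\begin{lem}\label{block}
Suppose that $\sum_ip_i=\sum_jq_j=1$ and that all weights are at most $t^{-2}$. Let $R$ and $C$ be independent $t$-samples of the rows and the columns. Then, with probability at least $1-3t^{-13}$,
$$
 |a(X,Y)|\le14\,t^{-3/2}\qquad\text{for all } X\subset R,\ Y\subset C .
$$
\end{lem}

\begin{pf}
Put $g_i=\sum_ja_{ij}^2q_j$. The rows and columns of $\A$ have norm at most 1, so $g_i\le t^{-2}$ and $\sum_ig_i\le1$. Let $G$ be the set of columns $j$ with $\sum_{i\in R}|a_{ij}|\sqrt{p_i}\le31/t$. By Lemma~\ref{line}, its complement $\bar G$ has expected volume at most $2t^{-15}$. By Markov's inequality and~(\ref{conc}), the relations
\begin{equation}\label{goodR}
 \Vol(\bar G)\le t^{-2},\qquad \Vol(R)\le\frac2t,\qquad \sum_{i\in R}g_i\le\frac2t
\end{equation}
hold with probability at least $1-2t^{-13}-2e^{-t/3}$. Fix such an $R$, let $\xi_j$ be the indicator of $j\in C$, and put
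$$
 Z=\max_{X\subset R}\sum_{j\in G}\xi_j|a(X,j)| .
$$
Since $\|\A\|\le1$, the Cauchy--Schwarz inequality gives $\sum_j|a(X,j)|\le\sqrt{\Vol(X)}\le\sqrt{2/t}$. Let the $\sigma_j$ be independent uniform signs. We center the $\xi_j$, symmetrize, and remove the absolute values by the contraction principle (see~\cite[Chapter 11]{BLM}):
$$
\begin{aligned}
 \Ex Z&\le\sqrt2\,t^{-3/2}+2\,\Ex\max_{X\subset R}\sum_{j\in G}\sigma_j\xi_j|a(X,j)|\\
 &\le\sqrt2\,t^{-3/2}+2\,\Ex\max_{X\subset R}\sum_{j\in G}\sigma_j\xi_j\,a(X,j)\\
 &\le\sqrt2\,t^{-3/2}+2\sum_{i\in R}\sqrt{p_i}\;\Ex\Big|\sum_{j\in G}\sigma_j\xi_ja_{ij}\sqrt{q_j}\Big|\\
 &\le\sqrt2\,t^{-3/2}+2\sum_{i\in R}\sqrt{p_ig_i/t}\ \le\ 6\,t^{-3/2}.
\end{aligned}
$$
The last step uses~(\ref{goodR}). For $j\in G$ we have $|a(X,j)|\le31t^{-2}$. Hence, by~(\ref{conc}), $Z\le12t^{-3/2}$ except with probability $\exp(-2\sqrt t/31)$. In that case~(\ref{mixing}) and~(\ref{goodR}) give
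$$
 |a(X,Y)|\le Z+|a(X,Y\cap\bar G)|\le(12+\sqrt2)\,t^{-3/2}.
$$
For $t\ge t_0$, the failure probabilities add up to at most $3t^{-13}$.
\end{pf}

With general weights, the heavy elements have to be set aside before we can sample.

\begin{defn}
Let $p_1\ge\dots\ge p_n$ be positive weights, $w_h=\sum_{i>h}p_i$, and $H=\lceil3t^2\ln t\rceil$. The marginal clustering with parameter $t$ is the following partition.
\begin{itemize}
\item[(i)] If $n\le H$, all clusters are singletons.
\item[(ii)] If $n>H$ and $p_{h+1}\le w_h/t^2$ for some $0\le h<H$, take the least such $h$. The elements $1,\dots,h$ are singletons. The elements of the tail $\{h+1,\dots,n\}$ are assigned independently and uniformly to $t$ random classes, and empty classes are discarded.
\item[(iii)] Otherwise the clusters are $\{2\},\dots,\{H\}$ and $\{1,H+1,\dots,n\}$.
\end{itemize}
\end{defn}

There are at most $H+t$ clusters. In case~(iii) we have $p_1>w_0/t^2$ and $w_{h+1}<(1-t^{-2})w_h$ for all $h<H$. Therefore $w_H\le t^{-3}w_0<p_1/t$. We define the \textit{core} of $\{1,H+1,\dots,n\}$ to be $\{1\}$, and every other cluster to be its own core. Then the core $R^\circ$ of any cluster $R$ satisfies
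\begin{equation}\label{core}
 \Vol(R\setminus R^\circ)\le\Vol(R)/t .
\end{equation}
Each core is either a random class or one of at most $H$ nonrandom singletons.

\begin{prop}\label{paving}
Take independent marginal clusterings of the rows and the columns with parameter $t$. With probability at least $1-t^{-9}$, for every cluster pair $R,C$ there is a real $\theta$ such that
$$
 |a(X,Y)-\theta\,\Vol(X)\Vol(Y)|\le\frac{50}{\sqrt t}\sqrt{\Vol(R)\Vol(C)}
$$
for all $X\subset R$ and $Y\subset C$.
\end{prop}

\begin{pf}
Let $w$ and $w'$ be the volumes of the row and column tails, when these exist. A random class is a $t$-sample of its tail. Divided by the volume of the tail, the weights on it sum to 1 and are at most $t^{-2}$. Apply~(\ref{conc}), Lemma~\ref{line} and Lemma~\ref{block} to these rescaled weights. Outside an event of probability at most
$$
 2te^{-t/8}+4Ht\cdot t^{-15}+3t^{-11}\le t^{-9},
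$$
the following statements hold, together with their transposes.
\begin{itemize}
\item Every random row class $R$ has $\Vol(R)\ge w/(2t)$.
\item For every random row class $R$, singleton core $\{j\}$ and $X\subset R$,
$$
 |a(X,j)|\le\frac{31}{t}\sqrt{wq_j}\le\frac{44}{\sqrt t}\sqrt{\Vol(R)\,q_j}.
$$
\item For all random classes $R,C$ and all $X\subset R$, $Y\subset C$,
$$
 |a(X,Y)|\le14t^{-3/2}\sqrt{ww'}\le\frac{28}{\sqrt t}\sqrt{\Vol(R)\Vol(C)} .
$$
\end{itemize}
Now take any cluster pair $R,C$. Put $U=\sqrt{\Vol(R)\Vol(C)}$, $X^\circ=X\cap R^\circ$ and $Y^\circ=Y\cap C^\circ$. By~(\ref{mixing}) and~(\ref{core}),
$$
 |a(X,Y)-a(X^\circ,Y^\circ)|\le|a(X\setminus X^\circ,Y)|+|a(X^\circ,Y\setminus Y^\circ)|\le2U/\sqrt t .
$$
If $R$ or $C$ is a random class, the claim follows with $\theta=0$.

Otherwise $R^\circ=\{i\}$ and $C^\circ=\{j\}$, and we take $\theta=a_{ij}/\sqrt{p_iq_j}$. Then $a(X^\circ,Y^\circ)=\theta\,\Vol(X^\circ)\Vol(Y^\circ)$. By~(\ref{core}), we have $|\theta|\le2/U$ and
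$$
 0\le\Vol(X)\Vol(Y)-\Vol(X^\circ)\Vol(Y^\circ)\le2U^2/t .
$$
So the total error is at most $2U/\sqrt t+4U/t$.
\end{pf}

\begin{thm}\label{main}
For every contingency table $\CC$ and every $k\ge2$,
$$
 \gamma_k(\CC)\le K s_2\left(\frac{\ln k}{k}\right)^{1/4}.
$$
This bound is achieved, with probability at least $1-k^{-3}$, by a random biclustering whose distribution depends only on $k$ and the margins.
\end{thm}

\begin{pf}
If $s_2=0$, or if $k$ is below an absolute constant, one cluster on each side suffices. Otherwise let $t$ be the largest integer with $\lceil3t^2\ln t\rceil+t\le k$. Then $t\ge t_0$, $t^3\ge k$, and $t$ has order $\sqrt{k/\ln k}$. Apply Proposition~\ref{paving} to $\A=(\CC_{corr}-\vv_1\uu_1^T)/s_2$, with the margins as weights. Since
$$
 s_2\,a(X,Y)=c(X,Y)-\Vol(X)\Vol(Y),
$$
Lemma~\ref{basic}(a) shows that all pairs are $100s_2/\sqrt t$-volume regular.
\end{pf}

Note that paving in the spectral norm, as in~\cite{Tropp}, cannot yield this theorem. Arbitrarily many entries of $\A$ may be of order 1, and a block containing such an entry does not have small spectral norm.

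\section{Contingency tables of extremal discrepancy}\label{lower}

We first describe the idea. A few heavy columns, called hubs, will keep clusters with several elements below volume about $\gamma^2$. Suppose that a row of volume $z'$ sends a fixed share of it to a column of volume $z$ which is alone in its cluster. If $z'\gg\gamma\sqrt{\gamma^2z}$, the row has to be alone too. Iterating $z\mapsto\gamma^2\sqrt z$, this constraint spreads down to the fixed point $\gamma^4$. It then continues through about $\ln(1/\gamma)$ levels of geometrically decreasing volume, each with about $\gamma^{-4}$ elements. Constraining a partition level by level is in the spirit of Gowers's lower bound~\cite{Gowers}, though the mechanism here is different.

The hubs come from the following set system.

\begin{lem}\label{split}
Let $n\ge2$ and $M$ be powers of two with $16\ln n\le M\le n$. There is a family of subsets $A_u$ of $\{1,\dots,n\}$, with weights $\eps_u\ge1/M$, such that
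$$
 |A_u|\le\eps_un\ \text{ for all }u,\qquad \sum_u\eps_u^2\le2,\qquad
 \sum_{u:\,i\in A_u}\eps_u\le2\ \text{ for all }i,
$$
and every set $S$ with $|S|\ge2$ satisfies $|S\cap A_u|\cdot|S\setminus A_u|\ge|S|^2/36$ for some $u$.
\end{lem}

\begin{pf}
There are sets $B_1,\dots,B_M$ such that any two points are separated by at least $M/4$ of them. Indeed, by Hoeffding's inequality, uniformly random sets fail for a given pair with probability at most $e^{-M/8}\le n^{-2}$.

Our family consists of the dyadic intervals of length $2^{-a}n$, with weight $2^{-a}$, for $1\le a\le\log_2M$, and of the $M^2$ sets $I\cap B_h$, with weight $1/M$, where $I$ is a dyadic interval of length $n/M$. Each of the two kinds contributes at most 1 to each of the two sums.

Given $S$, start from $\{1,\dots,n\}$ and repeatedly pass to a half containing at least as many points of $S$ as the other half, until the length is $n/M$. Suppose that some interval on the way contains at most $2|S|/3$ points of $S$. The first such interval contains more than $|S|/3$ points of $S$, so it is a suitable $A_u$. Otherwise the last interval $I$ gives a set $S'=S\cap I$ with $|S'|>2|S|/3$, and hence $|S'|\ge2$. Some $B_h$ separates at least a quarter of the pairs of $S'$. As $\frac14\binom{|S'|}{2}\ge|S'|^2/16\ge|S|^2/36$, we can take $A_u=I\cap B_h$.
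\end{pf}

Let $b$ be a sufficiently large integer, let $M$ be the power of two in $[12b,24b)$, and put
$$
 N=2^b,\qquad L=\lfloor b/16\rfloor,\qquad \gamma=2^{-10}N^{-1/4}.
$$
Let $h_0=b$ and $h_\ell=\lfloor7h_{\ell-1}/8\rfloor$. For $0\le\ell\le L$ define
$$
 n_\ell=2^{b-h_\ell},\qquad w_\ell=4^{-\ell},\qquad z_\ell=w_\ell/n_\ell .
$$
Thus $n_0=1$, $N^{1/8}\le n_\ell\le N$ for $\ell\ge1$, and $n_\ell=N$ for $\ell>8\ln b$. From $0\le h_{\ell-1}-h_\ell\le b/8+1$ and $2h_\ell\ge h_{\ell-1}-1$ we get
\begin{equation}\label{ratios}
 4\le\frac{z_{\ell-1}}{z_\ell}\le8N^{1/8},\qquad
 \frac{z_\ell^2}{z_{\ell-1}}=\frac{w_\ell\,n_{\ell-1}}{4n_\ell^2}\ge\frac{w_\ell}{8N}.
\end{equation}

We build a symmetric table $\CC^{(b)}$, whose rows and columns are indexed by the same set of vertices.
\begin{itemize}
\item Take a rooted tree with levels $V_0,\dots,V_L$, where $|V_\ell|=n_\ell$ and the vertices of a level have equally many children. A vertex $i\in V_\ell$ is given the volume $d_i=z_\ell$. For $\ell\ge1$, the entry between $i$ and its parent is $z_\ell/16$.
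\item For each $\ell\ge1$, apply Lemma~\ref{split} to $V_\ell$. For every set $A_u$ of the family add a new vertex $u$, a \textit{hub}, of volume $d_u=\eps_u^2w_\ell$. The entry between $u$ and each $i\in A_u$ is $\eps_uz_\ell/16$.
\item All other off-diagonal entries are zero. The diagonal entries are chosen so that each row $i$ sums to $d_i$.
\end{itemize}
The off-diagonal entries add up to at most $(1+\frac14+2)z_\ell/16$ in the row of a vertex of $V_\ell$, and to at most $\eps_u^2w_\ell/16$ in the row of a hub $u$. Hence
\begin{equation}\label{diag}
 c_{ii}\ge\tfrac34d_i\ \text{ for every vertex }i,\qquad \sum_id_i\le3\sum_\ell w_\ell\le4 .
\end{equation}

\begin{prop}\label{many}
If all pairs of a biclustering of $\CC^{(b)}$ are $\gamma$-volume regular, then it has at least $bN/40$ row clusters.
\end{prop}

\begin{pf}
Let $R(i)$ and $C(i)$ be the row and column clusters containing the vertex $i$. The two partitions may differ. However, the table is symmetric, so whatever we prove for row clusters also holds for column clusters. Call $i$ \textit{isolated} if
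$$
 \gamma\sqrt{\Vol(R(i))\Vol(C(i))}\le d_i/4 .
$$
By~(\ref{diag}), every vertex with $d_i\ge16\gamma$ is isolated. The root and the hubs have volume at least $4^{-L}M^{-2}\ge N^{-1/8}(24b)^{-2}$, so they are all isolated when $b$ is large.

\textit{Step 1: an isolated vertex nearly fills its clusters.}
Let $i$ be isolated. Use Lemma~\ref{basic}(b) with $X=\{i\}$, $X'=R(i)\setminus\{i\}$ and $j=i$, so that $\beta=d_i/\Vol(R(i))$. By~(\ref{diag}), $\beta\,c(X',i)\le\beta\,\Vol(X')/4=(1-\beta)d_i/4$. Consequently,
$$
 (1-\beta)\,d_i/2\le\gamma\sqrt{\Vol(R(i))\Vol(C(i))} .
$$
The right side is at most $d_i/4$, so $\Vol(R(i))\le2d_i$. Likewise $\Vol(C(i))\le2d_i$. Substituting these back, we obtain $1-\beta\le4\gamma$.

In particular, distinct isolated vertices lie in distinct row clusters. Moreover, the non-isolated vertices that share a row or column cluster with an isolated one have total volume at most $2\cdot4\gamma\cdot4=32\gamma$.

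\textit{Step 2: a large cluster cannot lie mostly in the lower levels.}
Let $R$ be a row cluster, $\ell\ge1$ and $S=R\cap V_\ell$. If $|S|\ge2$, take the hub $u$ that Lemma~\ref{split} provides for $S$. Apply Lemma~\ref{basic}(b) with $X=S\cap A_u$, $X'=S\setminus A_u$ and $j=u$. Here $\beta(1-\beta)\ge1/36$ and $c(X',u)=0$, while $\Vol(C(u))\le2\eps_u^2w_\ell$ by Step~1. Therefore
$$
 \frac{\eps_u\Vol(S)}{36\cdot16}\le\gamma\sqrt{2\eps_u^2w_\ell\Vol(R)} ,
$$
and so $\Vol(S)\le N^{-1/4}\sqrt{w_\ell\Vol(R)}$. If $|S|\le1$, then $\Vol(S)\le z_\ell$. Summing over the levels from $\ell$ on, we get
$$
 \Vol\big(R\cap(V_\ell\cup\dots\cup V_L)\big)\le\tfrac43z_\ell+2N^{-1/4}\sqrt{w_\ell\Vol(R)} .
$$
Call a cluster \textit{$\ell$-large} if its volume is at least $\max\{8z_\ell,\,64N^{-1/2}w_\ell\}$. For an $\ell$-large $R$ the right side is at most $(\frac16+\frac14)\Vol(R)$. Thus more than half of the volume of an $\ell$-large cluster comes from hubs and from $V_0\cup\dots\cup V_{\ell-1}$.

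\textit{Step 3: isolation is inherited outside the large clusters.}
Let $i\in V_\ell$ have an isolated parent $j$, and suppose that $R=R(i)$ has $\Vol(R)>32z_{\ell-1}$. Lemma~\ref{basic}(b) with $X=\{i\}$ and $X'=R\setminus\{i\}$, together with $c(R,j)\le z_{\ell-1}$ and $\Vol(C(j))\le2z_{\ell-1}$, gives
$$
 \frac{z_\ell}{32}\le c_{ij}-\frac{z_\ell}{\Vol(R)}\,c(R,j)\le\gamma\sqrt{2z_{\ell-1}\Vol(R)} .
$$
By~(\ref{ratios}), it follows that
$$
 \Vol(R)\ge\frac{z_\ell^2}{2^{11}\gamma^2z_{\ell-1}}\ge\frac{w_\ell}{2^{14}\gamma^2N}=64N^{-1/2}w_\ell ,
$$
so $R$ is $\ell$-large. Hence, if neither $R(i)$ nor $C(i)$ is $\ell$-large, both have volume at most $32z_{\ell-1}$. In that case $i$ is isolated, because $32\gamma z_{\ell-1}\le2^8\gamma N^{1/8}z_\ell\le z_\ell/4$.

\textit{Step 4: most vertices of each level are isolated.}
Let $E_\ell$ be the total volume of the non-isolated vertices in $V_0\cup\dots\cup V_\ell$, so $E_0=0$. By Step~3, every non-isolated vertex of $V_\ell$ is of at least one of the following kinds.
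\begin{itemize}
\item Its parent is not isolated. Such vertices have total volume at most $E_{\ell-1}/4$.
\item It shares a row or column cluster with an isolated vertex. By Step~1, such vertices have total volume at most $32\gamma$.
\item It lies in an $\ell$-large row or column cluster without isolated vertices. Such a cluster contains no hub. By Step~2, its part in $V_\ell$ has smaller volume than its part in $V_0\cup\dots\cup V_{\ell-1}$, and the latter consists of non-isolated vertices. Summing over the row clusters and over the column clusters, we get total volume at most $2E_{\ell-1}$.
\end{itemize}
Thus $E_\ell\le4E_{\ell-1}+32\gamma$. Since $16^L\le N^{1/4}$, for $\ell\le L$ this gives
$$
 E_\ell\le11\gamma\,4^\ell=11\gamma\,16^\ell w_\ell<w_\ell/2 .
$$
So at least half of the vertices of every level are isolated. At least $L-8\ln b$ levels have $N$ vertices. For large $b$ we therefore have at least $bN/40$ isolated vertices, and they lie in distinct row clusters.
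\end{pf}

\begin{thm}\label{sharp}
For every $k\ge2$ and $0<s\le1$ there is a symmetric contingency table $\CC$ with positive entries such that $s_2\le s$ and
$$
 \gamma_k(\CC)\ge\frac{s}{K}\left(\frac{\ln k}{k}\right)^{1/4}.
$$
\end{thm}

\begin{pf}
Let $b$ be the least integer that is large enough for Proposition~\ref{many} and satisfies $b2^b>40k$. Then $N=2^b={\cal O}(k/\ln k)$ and $\gamma_k(\CC^{(b)})>2^{-10}N^{-1/4}$. Rescale $\CC^{(b)}$ to total volume 1 and apply Lemma~\ref{basic}(c) with $\lambda=s/2$.
\end{pf}

Theorems~\ref{main} and~\ref{sharp} together answer our question: uniformly in $k\ge2$ and $0<s\le1$,
$$
 \sup\{\gamma_k(\CC):\ s_2\le s\}=\Theta\big(s\,(\ln k/k)^{1/4}\big).
$$
The extremal tables are positive, so the order is the same if only non-decomposable tables are admitted.

\section{Tables without dominant rows and columns}\label{diffuse}

The estimate~(\ref{old}) was established for tables whose margins tend to zero while $k$ stays fixed. In this situation the discrepancy decays faster, and its worst case is no longer linear in $s_2$.

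\begin{thm}\label{nodom}
Let $k\ge2$. If all row- and column-sums of a table of total volume 1 are at most $k^{-3}$, then
$$
 \gamma_k(\CC)\le K\min\left\{\frac{s_2}{\sqrt k},\frac1k\right\}.
$$
Conversely, for every $0<s\le1$ there are arbitrarily large square tables with constant margins such that $s_2\le s$ and $\gamma_k(\CC)\ge\frac1{32}\min\{s/\sqrt k,1/k\}$.
\end{thm}

\begin{pf}
For the upper bound we may suppose that $s_2>0$ and $k\ge t_0$, since $\gamma_k(\CC)\le s_2\le1$. Assign the rows and the columns independently and uniformly to $k$ classes each. By~(\ref{conc}), a given class has volume in $[\frac1{2k},\frac2k]$ except with probability $2e^{-k/8}$.

Given a row class $R$ of such volume, the cut $c(R,C)$ is a sum of independent terms of size at most $k^{-3}$, with mean at most $2k^{-2}$. Thus $c(R,C)\le4k^{-2}$ except with probability $e^{-2k/3}$. By Lemma~\ref{block} with $t=k$, except with probability $3k^{-13}$ we also have
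$$
 |c(X,Y)-\Vol(X)\Vol(Y)|\le14s_2k^{-3/2}\qquad(X\subset R,\ Y\subset C).
$$
With positive probability all these relations hold for all $k^2$ pairs. Lemma~\ref{basic}(a) then gives $\gamma(R,C)\le\min\{56s_2/\sqrt k,\,8/k\}$.

For the lower bound put $d=4k$. By the existence of bipartite Ramanujan graphs of every degree~\cite{MSS}, for arbitrarily large $n\ge2dk$ there is an $n\times n$ 0--1 matrix $\B=(b_{ij})$ whose row- and column-sums are $d$ and whose second singular value is at most $2\sqrt{d-1}$. The table $\CC=\B/(nd)$ has $s_2\le k^{-1/2}$.

Take a biclustering that attains $\gamma=\gamma_k(\CC)$, and let $C$ be its largest column cluster, so that $\beta=\Vol(C)\ge1/k$. The numbers $x_i=\sum_{j\in C}b_{ij}$ have mean $\mu=d\beta\ge4$. The singular value bound gives $\frac1n\sum_ix_i^2\le\mu^2+4\mu\le2\mu^2$. Hence, by H\"older's inequality,
$$
 \frac1n\sum_i\sqrt{x_i}\ge\mu^{3/2}\Big(\frac1n\sum_ix_i^2\Big)^{-1/2}\ge\sqrt{\mu/2}.
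$$
Let $R$ be a row cluster and $\theta$ the average entry of $\B$ on $R\times C$. Then $\theta\le d/|C|\le1/2$. For any signs $\sigma_j$, we can split $R\times C$ into four rectangles according to signs, and~(\ref{volreg}) yields
$$
 \sum_{i\in R}\Big|\sum_{j\in C}\sigma_j(b_{ij}-\theta)\Big|\le4nd\,\gamma\sqrt{\beta\,\Vol(R)} .
$$
For random signs, Khintchine's inequality shows that the $i$th term on the left has expectation at least $\big(\frac12\sum_{j\in C}(b_{ij}-\theta)^2\big)^{1/2}\ge\sqrt{x_i/8}$. We sum over the row clusters and use $\sum_R\sqrt{\Vol(R)}\le\sqrt k$ to obtain
$$
 \frac n4\sqrt{d\beta}\le4nd\,\gamma\sqrt{\beta k},\qquad\text{that is,}\qquad\gamma\ge\frac1{32k}.
$$
Lemma~\ref{basic}(c) with $\lambda=\min\{1,s\sqrt k\}$ finishes the proof.
\end{pf}

For constant margins, the order $s_2/\sqrt k$ of the expected discrepancy of a single random pair can also be derived from~\cite{RV}. Theorem~\ref{nodom} controls all pairs at once, allows unequal margins, and shows that no other choice of clusters does essentially better in the worst case.

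\section{Discussion, application to spectral clusters, and directed graphs}\label{discussion}

Proposition~\ref{paving} holds for every matrix of norm at most 1, so it can also be applied to the error left by spectral clustering. Let $r$ be at most the rank of $\CC$, and let $R_1,\dots,R_r$ and $C_1,\dots,C_r$ be the spectral clusters of~\cite{Bolla14}, which minimize the weighted $r$-variances. Let $\PP$ be the orthogonal projection onto the vectors $(\sqrt{p_i}f_i)$ with $f$ constant on each $R_a$, and define $\QQ$ in the same way for the columns. As noted in~\cite{Bolla14},
$$
 S_{r,row}^2=\sum_{i=1}^r\|(\I-\PP)\vv_i\|^2,\qquad
 S_{r,col}^2=\sum_{i=1}^r\|(\I-\QQ)\uu_i\|^2 .
$$

\begin{cor}
Put $\delta=S_{r,row}+S_{r,col}+s_{r+1}$. In every contingency table, the spectral cluster pairs are $2\delta$-volume regular. For every $k\ge\max\{r,2\}$, each spectral cluster can be split into at most $k$ parts so that all resulting pairs are $K\delta(\ln k/k)^{1/4}$-volume regular.
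\end{cor}

\begin{pf}
With $\B=\sum_{i\le r}s_i\vv_i\uu_i^T$, the matrix
$$
 \CC_{corr}-\PP\B\QQ=(\CC_{corr}-\B)+(\I-\PP)\B+\PP\B(\I-\QQ)
$$
has norm at most $\delta$. Write it as $\delta\A$ with $\|\A\|\le1$. On $R_a\times C_b$ the entries of $\PP\B\QQ$ have the form $\theta_{ab}\sqrt{p_iq_j}$. Hence $c(X,Y)-\theta_{ab}\Vol(X)\Vol(Y)=\delta\,a(X,Y)$ for $X\subset R_a$ and $Y\subset C_b$. The first claim follows from~(\ref{mixing}) and Lemma~\ref{basic}(a), and it implies the second one for bounded $k$.

For large $k$, choose $t$ as in the proof of Theorem~\ref{main}, and take an independent marginal clustering of each spectral cluster. These clusterings depend only on the weights, so the same subdivision of $R_a$ serves for every $C_b$. The conclusion of Proposition~\ref{paving} fails on one of the $r^2$ blocks of $\A$ with probability at most $r^2k^{-3}<1$. Now apply Lemma~\ref{basic}(a) again.
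\end{pf}

The first claim is a short variant of the argument of~\cite{Bolla14}. It removes from~(\ref{old}) the factor $\sqrt{2k}$ and the conditions on the margins and the cluster sizes. The second claim gives the gain from further splitting. For $r=1$ we have $\delta=s_2$, so by Theorem~\ref{sharp} the factor $(\ln k/k)^{1/4}$ cannot be improved in general.

Our results also bear on how a small discrepancy should be interpreted. The biclusterings of Theorems~\ref{main} and~\ref{nodom} never look at the interior of the table. In a large table without dominant rows and columns, a $k$-way discrepancy of order $\min\{s_2/\sqrt k,1/k\}$ is therefore no evidence of a cluster structure. Discrepancies for different values of $k$ should be compared with this in mind. We have not optimized the absolute constants, and those in our proofs are too large for numerical use.

Finally, consider an edge-weighted directed graph without sources and sinks. Its weight matrix is a contingency table whose margins are the out- and in-degrees. By Theorem~\ref{main}, its vertices can be divided into at most $k$ out-clusters and at most $k$ in-clusters so that every out--in pair is ${\cal O}(s_2(\ln k/k)^{1/4})$-volume regular in the sense of~\cite[Section 5]{Bolla14}. With probability at least $1-k^{-3}$, such clusters are obtained from the two degree sequences alone.

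\end{document}
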